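\documentclass[leqno,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\pf}{\hfill$\bullet$\medskip}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ff}{\mathbb F}
\newcommand{\un}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\ug}{\underline g}
\numberwithin{equation}{section}

\title{Optimal Contract with Moral Hazard for Public Private Partnerships
with Several Identical Consortia}
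\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A public entity entrusts a perpetual infrastructure to one of $N$ identical
risk-averse consortia, whose effort it does not observe, and may change operator
at any time at no cost. All parties have the same discount rate. Only the operator
is paid, and its rent is bounded and covers its cost of effort at every date. We
assume that the marginal cost of effort vanishes at zero, together with a concavity
condition which holds for linear output and power costs of exponent at least two.
We solve this principal-agent problem for every $N$ and all Pareto weights. Its value
is obtained from the one-consortium equation by integrating a scalar first order
differential equation, and optimal contracts always appoint the consortium whose
current weight is highest. The optimal rent and effort are functions of the observed
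output, but the identity of the operator is not: for $N\ge2$, contracts written on
the output approach the optimum and never attain it. Moreover, an optimal contract
exists in a filtration generated by finitely many Brownian motions with drift if and
only if $N\le2$. Finally, as $N\to\infty$, competition neither restores the first
best nor removes the surplus of the consortia.
\end{abstract}

{\itshape Keywords:} Public Private Partnership, moral hazard, HJB equation,
multi-armed bandit, Walsh Brownian motion, Brownian filtration.

\section{Introduction}

In a Public Private Partnership (PPP), a public entity leaves the operation of an
infrastructure to a private consortium and pays it a rent over several decades. The
public sees the social value of the project, but not the effort behind it. Hajjej,
Hillairet, Mnif and Pontier \cite{HHMP} model this as a perpetual principal-agent
problem of Sannikov's type \cite{San}, with a bounded rent and a no-loss clause: at
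each date, the utility of the rent covers the cost of the effort. They first let the
contract depend on the whole Brownian filtration. Assuming that the optimal effort
feedback has bounded variation, they then show that the resulting contract can be
written on the observed social value alone.

Their model has one consortium. Following Auriol and Picard \cite{AP}, their
introduction stresses the number of candidates, and notes that the French market has
just three. Two questions follow. What is the optimal contract when the public can
move the concession between several consortia? Can this contract still be written on
what the public observes?

The first question is a degenerate control problem with one state variable per
consortium. In discrete time, future business is used as an incentive by Li, Zhang
and Fine \cite{LZF} for two suppliers, and by Andrews and Barron \cite{AB} and Urgun
\cite{Urg} for relational contracts; the last paper obtains an index rule. In
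continuous time, Sannikov \cite{San} allows the agent to be replaced for good by a new
one, Hajjej et al.\ \cite{HHM} and Possama\"i and Touzi \cite{PT} study the termination
of a single contract, and \'Elie and Possama\"i \cite{EP} treat agents who work
simultaneously. We know of no solution of the Brownian problem in which risk-averse
agents can be dismissed and recalled.

On the second question, Kr\v sek and Possama\"i \cite{KP} obtain optimal randomised
contracts on a finite horizon by compactness, and point out that measurability with
respect to the output may be lost in the limit. Such a loss is already visible in the
sticky contracts of Zhu \cite{Zhu}, since the sticky Brownian equation has no strong
solution \cite{EnP}. The obstruction found below is stronger, as it persists whatever
Brownian motions are made available.

This paper answers both questions for $N$ identical consortia, with free changes of
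operator and no payment to idle consortia, under Assumption \ref{hyp}. That assumption
covers the quadratic cost. It requires a zero marginal cost at zero effort, whereas
\cite{HHMP} takes it positive, and no result of \cite{HHMP} is used.
\begin{itemize}
\item Theorem \ref{main} gives the value through the scalar equation \eqref{flow} and
describes all optimal contracts. The Pareto weight of the operator moves with its
performance, the other weights are frozen, and the highest weight holds the concession.
\item Theorem \ref{info} identifies the information that an optimal contract needs. For
$N=1$ the social value suffices. For $N=2$ it does not, but one Brownian motion with
drift does. For $N\ge3$ no finite family of Brownian motions with drift suffices. With
three consortia, the problem therefore has a solution, but none in the usual strong or
weak Brownian formulations, although these have the same value.
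\item Proposition \ref{comp} shows that the value of the public increases, at rate
$1/N$, to a limit below the first best, and that the total surplus of the consortia has
a positive limit.
\end{itemize}

Using Pareto weights as state variables is the method of Marcet and Marimon \cite{MM}.
In these variables the problem resembles a multi-armed bandit, for which the
follow-the-leader rule was studied by Karatzas \cite{Kar} and Mandelbaum \cite{Man}.
The index theorem does not apply directly, because the volatility of the active arm is
endogenous and depends on all the arms. The main new step, Proposition \ref{hjbsol}, is
a nonlinear substitute for Whittle's formula \cite{Whi}. The link between bandit
allocations and Walsh's Brownian motion is known, see Bayraktar et al.\ \cite{BZZ}. That
this process does not live in a Brownian filtration when it has three rays is
Tsirelson's theorem \cite{Tsi}, which we use in the form due to Barlow et al.\
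\cite{BEKSY}. Hajri and Raimond \cite{HR} find the same threshold for an uncontrolled
equation on a star graph.

Section \ref{sec2} sets out the model. Section \ref{sec3} solves it and returns to
contracts written on the social value. Section \ref{sec4} studies the effect of the
number of consortia. Two lemmas on the one-consortium equation are proved in the
Appendix.

\section{Public Private Partnerships with several consortia}\label{sec2}

We fix $N\ge1$ and $\delta,\sigma,\bar r>0$. Filtrations satisfy the usual conditions,
and $\ff^Z$ is the usual augmentation of the natural filtration of a process $Z$. For
processes, ``a.e.'' refers to $dt\otimes d\pr$. The drift $k$ of the operational cost in
\cite{HHMP} only shifts the rent and the social value, so we take $k=0$.

\subsection{Operator, effort and rent}

Each consortium has utility $U$ for the rent and cost of effort $h$. An effort $a$ gives
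the social value the drift $\varphi(a)$. The following is in force throughout.

\begin{assumption}\label{hyp}\mbox{}
\begin{itemize}
\item $U$ is continuous on $[0,\bar r]$ and $C^2$ on $(0,\bar r]$, with $U(0)=0$, $U'>0$
and $U''<0$.
\item $\varphi$ and $h$ are $C^1$ on $\R_+$, $\varphi(0)=h(0)=0$, $\varphi'>0$, and
$\vartheta:=h'/\varphi'$ is an increasing bijection of $\R_+$. In particular $h'(0)=0$.
\item $\hat\varphi:=\varphi\circ\vartheta^{-1}$ is concave and
$\hat h:=h\circ\vartheta^{-1}$ is convex.
\end{itemize}
\end{assumption}

\begin{example}
The assumption holds for $U(r)=\sqrt r$, $\varphi(a)=a$ and $h(a)=a^q/q$ with $q\ge2$,
since $\hat\varphi(y)=y^{1/(q-1)}$ and $\hat h(y)=y^{q/(q-1)}/q$.
\end{example}

A {\bf contract} consists of a filtered probability space $(\Omega,\ff,\pr)$, an
$\ff$-Brownian motion $W$, and three progressively measurable processes: the operator
$I\in\{1,\dots,N\}$, its rent $R$ and its recommended effort $A$. As in \cite{HHMP},
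$(R,A)$ takes values in
\[
\mathcal C:=\{(r,a)\in[0,\bar r]\times\R_+:\ h(a)\le U(r)\}.
\]
The choice $(0,0)$ leaves the project idle. The social value, or output, is
\[
X_t=X_0+\int_0^t\varphi(A_s)\,ds+\sigma W_t,\qquad X_0\in\R .
\]
The filtration $\ff$ is the public information. It contains $X$ and any randomisation
used by the contract.

\subsection{A Stackelberg leadership model}

The payoffs of the public and of consortium $i$ are
\[
J^0=\E\int_0^\infty e^{-\delta t}(\varphi(A_t)-R_t)\,dt,\qquad
J^i=\E\int_0^\infty e^{-\delta t}\un_{I_t=i}\,(U(R_t)-h(A_t))\,dt .
\]
A deviation of consortium $i$ is a bounded progressively measurable process $A'\ge0$
equal to $A$ on $\{I\ne i\}$. As in \cite{San,HHM}, it changes the law of the observations
through the density
$D=\mathcal E\big(\sigma^{-1}\int(\varphi(A')-\varphi(A))dW\big)$, and it yields
\[
\E\int_0^\infty e^{-\delta t}D_t\,\un_{I_t=i}\,(U(R_t)-h(A'_t))\,dt .
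\]
The contract is {\bf incentive compatible} if no deviation of any consortium $i$ yields
more than $J^i$. Write $J=(J^1,\dots,J^N)$. For a vector of Pareto weights $p\in\R^N$,
the public solves
\begin{equation}\label{pb}
\cV(p):=\sup\{J^0+p\cdot J:\ \text{the contract is incentive compatible}\}.
\end{equation}
A contract is {\bf optimal} if it is incentive compatible and attains $\cV(p)$. The case
$p=0$ is that of a public entity facing consortia with zero reservation utility.
Prescribed payoffs for the consortia are covered by Remark \ref{promise}.

\begin{definition}
A contract is
\begin{itemize}
\item {\bf output-based} if $(I,R,A)$ is progressively measurable for the filtration
generated by $\mathcal F_0$ and $X$ (a lottery at signature is allowed);
\item {\bf Brownian} if $\ff=\ff^Z$ for some $Z_t=Z_0+\beta_t+\int_0^tb_sds$, where $Z_0$
is constant, $\beta$ is an $\ff$-Brownian motion of any finite dimension, and $b$ is
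progressively measurable with $\int_0^t|b_s|^2ds<\infty$ a.s.\ for all $t$;
\item {\bf simple} if $\ff=\ff^X=\ff^W$ and the number of changes of operator is bounded.
\end{itemize}
We denote by $\cV^s(p)$ the supremum \eqref{pb} restricted to simple contracts.
\end{definition}

Simple contracts are both output-based and Brownian. The Brownian class contains the
usual weak formulation ($Z=X/\sigma$) and the wider information set of \cite{HHMP}
($Z=W$). It also contains the model in which each consortium has its own cost noise
$W^i$, the output is driven by that of the operator, and $Z=(W^1,\dots,W^N)$.

\subsection{Incentive compatible contracts}

Put $w_t=U(R_t)-h(A_t)$, $y_t=\vartheta(A_t)$ and $\bar v=U(\bar r)/\delta$. The
continuation values
\[
V^i_t=\E\Big[\int_t^\infty e^{-\delta(s-t)}\un_{I_s=i}\,w_s\,ds\,\Big|\,\mathcal F_t\Big]
\]
satisfy $V^i\ge0$ and $\sum_iV^i\le\bar v$. By the Kunita--Watanabe decomposition,
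\begin{equation}\label{dV}
dV^i_t=(\delta V^i_t-\un_{I_t=i}\,w_t)\,dt+Y^i_t\,dW_t+dV^{i,\perp}_t ,
\end{equation}
where the martingale $V^{i,\perp}$ is orthogonal to $W$, and $Y^i$ is square integrable on
bounded time intervals.

\begin{proposition}\label{ic}
A contract is incentive compatible if and only if $\sigma y_t=(Y^{I_t}_t)^+$ a.e.
\end{proposition}

\proof The argument is Sannikov's. Apply Girsanov's theorem to \eqref{dV} on $[0,T]$. Since
$V^i$ is bounded, the gain from a deviation $A'$ is the limit as $T\to\infty$ of
\[
\E\int_0^Te^{-\delta t}D_t\un_{I_t=i}\,\big(H_t(A'_t)-H_t(A_t)\big)dt,
\qquad H_t(a):=\sigma^{-1}Y^i_t\varphi(a)-h(a).
\]
We have $H_t'=\varphi'(\sigma^{-1}Y^i_t-\vartheta)$, so $H_t$ strictly increases up to
$\hat a_t=\vartheta^{-1}((Y^i_t)^+/\sigma)$ and strictly decreases afterwards. If $A=\hat a$
a.e.\ on $\{I=i\}$, no deviation gains. Otherwise, taking $A'=\min(\hat a,A+1)$ on $\{I=i\}$
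gives a positive gain. \pf

The variables $(w,y)$ are in one-to-one correspondence with $(r,a)\in\mathcal C$. Their range,
and the flow payoff $\varphi(a)-r$ of the public, are
\[
\mathcal K=\{(w,y)\in\R_+^2:\ w+\hat h(y)\le U(\bar r)\},\qquad
\ell(w,y)=\hat\varphi(y)-U^{-1}(w+\hat h(y)).
\]
The set $\mathcal K$ is compact and convex, and $\ell$ is concave. The no-loss clause $w\ge0$
matters here: the weaker constraint $r\ge0$ would not give a convex set.

\section{Optimal contracts and value functions}\label{sec3}

\subsection{Formal derivation of the HJB equation}

Suppose for a moment that $\cV$ is smooth and that $V_t=\nabla\cV(P_t)$ for a process $P$ of
current weights. Only the operator $i$ has an incentive constraint, so only its weight should
move. If this weight has volatility $\xi$, Proposition \ref{ic} requires
$\xi\,\partial_{ii}\cV=\sigma y$. It\^o's formula for the continuation value
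$\cV(P)-P\cdot V$ of the public then suggests
\begin{equation}\label{hjb}
\delta\cV(p)=\max_{i}F\big(p_i,\partial_{ii}\cV(p)\big),
\end{equation}
where, for $x\in\R$ and $\mu>0$,
\[
F(x,\mu):=\max_{(w,y)\in\mathcal K}f(w,y;x,\mu),\qquad
f(w,y;x,\mu):=\ell(w,y)+xw-\frac{\sigma^2y^2}{2\mu}.
\]
This derivation only motivates what follows. The values with zero effort and with observable
effort are
\[
\ug(x):=\frac1\delta\max_{0\le r\le\bar r}\,(xU(r)-r),\qquad
\bar g(x):=\frac1\delta\max_{\mathcal K}\,(\ell(w,y)+xw).
\]
Both are convex, have slopes in $[0,\bar v]$ and are constant on $\R_-$, where $\ug=0$. The
function $\ug$ is $C^1$, the difference $\bar g-\ug$ is at most
$\max_{\mathcal K}\hat\varphi/\delta$, and
\begin{equation}\label{low}
\ug(x)\ge\bar v\,x^+-\bar r/\delta .
\end{equation}
Let $\Sigma:=\{(x,\gamma):\ug(x)<\gamma<\bar g(x)\}$. For $\gamma<\bar g(x)$, put
\[
m(x,\gamma):=\inf\{\mu>0:\ F(x,\mu)\ge\delta\gamma\}.
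\]

\begin{lemma}\label{ham}
(i) The maximum defining $F$ is attained at a unique point $(w^*,y^*)(x,\mu)$, which is locally
Lipschitz in $(x,\mu)$ and satisfies $y^*>0$. The function $F$ is $C^1$, with $F_x=w^*$ and
$F_\mu=\frac12(\sigma y^*/\mu)^2$, and $F(x,\cdot)$ is a concave increasing bijection from
$(0,\infty)$ onto $(\delta\ug(x),\delta\bar g(x))$.

(ii) The function $m$ is locally Lipschitz, nonincreasing in $x$ and convex in $\gamma$. It
vanishes for $\gamma\le\ug(x)$. On $\Sigma$ it is $C^1$, with $m>0$ and $m_\gamma>0$. For $x$ in
a compact set, there is $c>0$ such that
\begin{equation}\label{blow}
1+m(x,\gamma)\ge\frac{c}{\bar g(x)-\gamma}.
\end{equation}
\end{lemma}

For $N=1$, equation \eqref{hjb} reads $g''=m(x,g)$. We call {\bf characteristic} a solution on a
half-line $[x_0,\infty)$ whose graph stays in $\Sigma$. Characteristics are $C^3$ and strictly
convex.

\begin{lemma}\label{slope}
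(i) Exactly one characteristic starts from each $(x,\gamma)\in\Sigma$. Its initial slope
$S(x,\gamma)$ is $C^1$ on $\Sigma$ and concave in $\gamma$, and
\begin{equation}\label{burgers}
S\le\bar v,\qquad S_\gamma<0,\qquad S_x+SS_\gamma=m .
\end{equation}
(ii) On the set $\{S\ge0\}$, the gap $\bar g(x)-\gamma$ is bounded away from $0$ locally
uniformly in $x$, and $\gamma\to0$ as $x\to-\infty$. For every $x<0$ there is $\gamma$ with
$S(x,\gamma)>0$.
\end{lemma}

Both lemmas are proved in the Appendix. Note that $S$ does not depend on $N$.

\subsection{Solution of the HJB equation}

\begin{lemma}\label{ode}
Let $n:\R\to\{1,2,\dots\}$ be a step function with finitely many steps. The problem
\[
g'=n(x)\,S(x,g),\qquad g(-\infty)=0,
\]
has a unique solution $g_n$ on $\R$ with graph in $\Sigma$. It satisfies $S(x,g_n(x))>0$, and it
is nondecreasing in $n$.
\end{lemma}

\proof We first construct $g_1$. By Lemma \ref{slope}(ii), for each integer $j\ge1$ there is a
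characteristic on $[-j,\infty)$ with slopes in $[0,\bar v]$, and these stay locally uniformly
away from $\bar g$. A subsequence converges to a nondecreasing solution $g_1$ of $g''=m(x,g)$ on
$\R$, with $\ug\le g_1<\bar g$. Tangent lines of $\ug$ also solve this equation. If $g_1$ touched
$\ug$, it would be such a line, so $\ug=g_1$ would be affine, which is false. Hence the graph of
$g_1$ is in $\Sigma$, and $g_1'=S(x,g_1)$. This slope is positive by strict convexity.

For general $n$, start the equation from $(-j,g_1(-j))$. By \eqref{burgers}, along a solution,
\begin{equation}\label{dS}
\frac d{dx}S(x,g(x))=m+(n-1)\,S_\gamma S .
\end{equation}
Since $m>0$, the function $S$ stays positive. The solution therefore stays above $g_1$ and locally
away from $\bar g$, so it exists on $[-j,\infty)$. These solutions increase with $j$ to a solution
$g_n$ on $\R$, along which $S\ge0$. By \eqref{dS}, $S$ cannot vanish along $g_n$, and Lemma
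\ref{slope}(ii) gives $g_n(-\infty)=0$.

Finally, as $S_\gamma<0$, the distance between two solutions is nonincreasing in $x$, and so is
$(g_n-g_{n'})^+$ when $n\le n'$. This gives uniqueness and monotonicity. \pf

For $p\in\R^N$, let $\bar p=\max_ip_i$ and $n_p(x)=\#\{i:p_i>x\}$. Lemma \ref{ode}, applied to
$\max(n_p,1)$, defines $\gamma_p$ and $G$ by
\begin{equation}\label{flow}
\boxed{\ \gamma_p'=n_p(x)\,S(x,\gamma_p)\ \text{ on }(-\infty,\bar p),\qquad
\gamma_p(-\infty)=0,\qquad G(p):=\gamma_p(\bar p).\ }
\end{equation}
We keep $\gamma_p$ constant after $\bar p$. With $p\wedge x=(p_i\wedge x)_i$, we have
$G(p\wedge x)=\gamma_p(x)$. Put
\[
M_i(p):=m\big(p_i,\gamma_p(p_i)\big),\qquad
\mathcal O_i:=\{p:\ p_i>p_j\text{ for all }j\ne i\}.
\]

\begin{proposition}\label{hjbsol}
(i) $G$ is $C^1$, and
\begin{equation}\label{grad}
\partial_iG(p)=S\big(p_i,\gamma_p(p_i)\big)
\exp\int_{p_i}^{\bar p}n_p(t)\,S_\gamma(t,\gamma_p(t))\,dt\ \in(0,\bar v].
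\end{equation}
(ii) $M_i$ is locally Lipschitz, $M_i(p)\ge g_1''(p_i)>0$, and $F(p_i,M_i(p))\le\delta G(p)$, with
equality if and only if $p_i=\bar p$.

\noindent(iii) $\partial_{ii}G\le M_i$ in the sense of distributions. On $\mathcal O_i$, the
function $G$ is a characteristic in the variable $p_i$, and $\partial_{ii}G=M_i=m(p_i,G)$.
\end{proposition}

\proof Since $S_\gamma<0$, and $0<S\le\bar v$ along the solutions, $\gamma_p$ is nondecreasing in $p$
and
\[
\sup|\gamma_p-\gamma_q|\le\bar v\int|n_p-n_q|\le\bar v\sum_i|p_i-q_i| .
\]

(i) Raising $p_i$ by $\varepsilon$ adds $1$ to $n_p$ on $[p_i,p_i+\varepsilon)$. This raises
$\gamma_p(p_i+\varepsilon)$ by $\varepsilon S(p_i,\gamma_p(p_i))+o(\varepsilon)$, and the increment is
then carried by the linearised equation. Thus \eqref{grad} holds for the right derivative. Its
right-hand side is continuous in $p$, so $G$ is $C^1$.

(ii) The map $p\mapsto\gamma_p(p_i)$ is Lipschitz and $\gamma_p(p_i)\ge g_1(p_i)$. Moreover
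$F(p_i,M_i(p))=\delta\gamma_p(p_i)$, and $\gamma_p$ is strictly increasing up to $\bar p$.

(iii) Fix the coordinates other than $p_i$, and let $k(t)=\#\{j\ne i:p_j>t\}$. Write $\gamma^x$ for
$\gamma_p$ when $p_i=x$. Then $\gamma^x=g_{k+1}$ on $(-\infty,x]$, and \eqref{grad} reads
$\partial_iG=s(x)\Lambda(x)$, where
\[
s(x)=S(x,g_{k+1}(x)),\qquad
\Lambda(x)=\exp\int_{\{t>x,\ k(t)>0\}}k(t)\,S_\gamma(t,\gamma^x(t))\,dt\le1 .
\]
For $x'>x$ we have $\gamma^{x'}\ge\gamma^x$. The concavity of $S$ in $\gamma$ therefore gives
\[
\Lambda(x')\le\Lambda(x)\exp\Big(-\int_x^{x'}k(t)\,S_\gamma(t,\gamma^x(t))\,dt\Big),
\]
the integrand being $0$ where $k=0$. So the upper right Dini derivative satisfies
$D^+\Lambda\le-kS_\gamma\Lambda$, where $S_\gamma$ is evaluated at $(x,g_{k+1}(x))$. By \eqref{dS}, the
right derivative of $s$ is $M_i+kS_\gamma s$. The terms in $k$ cancel:
\[
D^+(s\Lambda)\le M_i\Lambda\le M_i .
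\]
Since $s\Lambda$ and $M_i$ are continuous, this inequality can be integrated. On $\mathcal O_i$ we have
$k(p_i)=0$ and $G=g_{k+1}(p_i)$, which gives the last claim. \pf

\subsection{Verification theorem}

Put $\mu(p)=m(\bar p,G(p))$ and $(\mathsf w,\mathsf y)(p)=(w^*,y^*)(\bar p,\mu(p))$, and define
\[
a^*(p)=\vartheta^{-1}(\mathsf y(p)),\qquad r^*(p)=U^{-1}\big(\mathsf w(p)+h(a^*(p))\big),\qquad
\xi(p)=\frac{\sigma\,\mathsf y(p)}{\mu(p)} .
\]
These functions are symmetric in $p$. The functions $\xi$ and $\varphi(a^*)=\hat\varphi(\mathsf y)$ are
positive and locally Lipschitz.

\begin{theorem}\label{main}
Under Assumption \ref{hyp}, the following holds for every $N\ge1$ and $p\in\R^N$.

(i) $\cV(p)=\cV^s(p)=G(p)$.

(ii) A contract is optimal if and only if there is a continuous adapted process $P$ with
\begin{equation}\label{ftl}
P_0=p,\qquad dP^i_t=\un_{I_t=i}\,\xi(P_t)\,dW_t,\qquad P_t^{I_t}=\max_jP^j_t\ \text{ a.e.},
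\end{equation}
and $(R,A)=(r^*(P),a^*(P))$ a.e. In that case $V^i_t=\partial_iG(P_t)$.

(iii) An optimal contract exists.
\end{theorem}

\proof We begin with two observations. First, let $dP^i=\un_{I=i}\,\xi_t\,dW$ for some locally square
integrable process $\xi_t$. The coordinates of $P$ are orthogonal, so It\^o's formula for a
mollification of $G$ involves only the derivatives $\partial_{ii}$. Passing to the limit with
Proposition \ref{hjbsol}, we get
\begin{equation}\label{ito}
dG(P_t)=\nabla G(P_t)\cdot dP_t+\tfrac12\xi_t^2M_{I_t}(P_t)\,dt-dC_t,\qquad C\text{ nondecreasing}.
\end{equation}
Second, a continuous local martingale with infinite bracket is a time-changed Brownian motion, so it
accumulates an infinite bracket inside $[-1,1]$. If its volatility is bounded there, this takes an
infinite time. We call this the recurrence argument.

\step{Step 1: $\cV\le G$.}
Take any incentive compatible contract, and let $P$ solve
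\[
P_0=p,\qquad dP^i_t=\un_{I_t=i}\,\frac{\sigma y_t}{M_i(P_t)}\,dW_t .
\]
The coefficients are locally Lipschitz. Since $M_i(P)\ge g_1''(P^i)$, the recurrence argument applies to
each coordinate and excludes explosion. Proposition \ref{ic} gives $y_tY^{I_t}_t=\sigma y_t^2$. Writing
$M_t=M_{I_t}(P_t)$, we see from \eqref{dV} that $e^{-\delta t}P_t\cdot V_t$ has drift
\[
e^{-\delta t}\big(-P^{I_t}_tw_t+\sigma^2y_t^2/M_t\big).
\]
Define
\[
\Delta_t=\big[\delta G(P_t)-F(P_t^{I_t},M_t)\big]+\big[F(P^{I_t}_t,M_t)-f(w_t,y_t;P^{I_t}_t,M_t)\big].
\]
Both brackets are nonnegative. By \eqref{ito}, the process
\begin{equation}\label{super}
e^{-\delta t}\big(G(P_t)-P_t\cdot V_t\big)
+\int_0^te^{-\delta s}\big((\ell(w_s,y_s)+\Delta_s)\,ds+dC_s\big)
\end{equation}
is a local martingale. We have $P\cdot V\le\bar v(\max_iP^i)^+$ and $G(P)\ge\ug(\max_iP^i)$, so
\eqref{low} gives $G(P)-P\cdot V\ge-\bar r/\delta$. Hence \eqref{super} is bounded below and is a
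supermartingale. Letting $t\to\infty$,
\begin{equation}\label{loss}
J^0+p\cdot J\le G(p)-\E\int_0^\infty e^{-\delta t}\Delta_t\,dt .
\end{equation}

\step{Step 2: adding one term of office to a simple contract.}
Let $g$ be a characteristic on $[x_0,\infty)$, or let $g=g_1$ and $x_0=-\infty$. Put
$(w_g,y_g)(x)=(w^*,y^*)(x,g''(x))$, $\xi_g=\sigma y_g/g''$ and $\pi=g-xg'$. The equation
$\delta g=F(x,g'')$ and its derivative give
\begin{equation}\label{FK}
\delta g'=w_g+\tfrac12\xi_g^2g''',\qquad \delta\pi=\ell(w_g,y_g)+\tfrac12\xi_g^2\pi'' .
\end{equation}
The function $g'$ is bounded. So is $\pi$: it increases on $\R_-$, it decreases on $\R_+$ where it is at
least $-\bar r/\delta$ by \eqref{low}, and it is nonnegative on $\R_-$ if $g=g_1$.

Suppose $p_i>x_0$. Let consortium $i$ operate with $(w,y)=(w_g,y_g)(Q)$ until $Q$ hits $x_0$, where
\[
Q_0=p_i,\qquad dQ=\xi_g(Q)\,dW=\sigma^{-1}\xi_g(Q)\big(dX-\hat\varphi(y_g(Q))\,dt\big).
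\]
The process $Q$ does not explode, by the recurrence argument if $x_0=-\infty$, and because it is bounded
below otherwise. Both forms of the equation have locally Lipschitz coefficients, so $X$ and $W$ generate
the same filtration during this term of office.

If $g=g_1$, the term never ends. By \eqref{FK}, $V^i=g_1'(Q)$ and $J^0=\pi(p_i)$. Thus
$Y^i=g_1''\xi_g=\sigma y_g$, the contract is incentive compatible, and its objective is $g_1(p_i)$.
Therefore
\begin{equation}\label{sand}
g_1(\bar p)\le\cV^s(p)\le G(p).
\end{equation}

Now take a simple incentive compatible contract with payoffs $(J^0,J)$, and consider the line
\[
\lambda(x)=J^0+\sum_{j\ne i}p_jJ^j+xJ^i .
\]
Suppose that $(x_0,\lambda(x_0))\in\Sigma$ and $S(x_0,\lambda(x_0))=J^i$ for some $x_0<p_i$. Let $g$ be
the characteristic from this point, so that $g'(x_0)=J^i$ and $\pi(x_0)=\lambda(0)$. Run the term of
office above, and then start the given contract on the later increments of $X$. By \eqref{FK}, during the
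term, $V^i=g'(Q)$, and the continuation value of $J^0+\sum_{j\ne i}p_jJ^j$ is $\pi(Q)$. The new contract
is therefore simple and incentive compatible, and its objective is $g(p_i)$. Since $g$ is strictly convex
and tangent to $\lambda$, we have $g(p_i)>\lambda(p_i)$.

\step{Step 3: $\cV^s\ge G$.}
Let $\mathcal P$ be the closure of the set of payoffs $(J^0,J)$ of simple incentive compatible contracts.
It is compact. We claim that any maximiser of $J^0+p\cdot J$ over $\mathcal P$ satisfies
\begin{equation}\label{claim}
J^i\ge S(p_i,\cV^s(p))\qquad\text{whenever }p_i=\bar p .
\end{equation}
The right-hand side is defined by \eqref{sand}. Suppose that \eqref{claim} fails, and put
$\chi(x)=S(x,\lambda(x))-J^i$. Let $(x_0,p_i]$ be the largest interval on which $(x,\lambda(x))\in\Sigma$
and $\chi>0$. On this interval $\lambda'<S(x,\lambda)$, and $\lambda(p_i)\ge g_1(p_i)$, so
$\lambda\ge g_1$ by comparison. Also $S(x,\lambda)>0$ there, so Lemma \ref{slope}(ii) applies. It shows
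first that $x_0$ is finite, because a positive affine function cannot tend to $0$ at $-\infty$. It shows
next that $(x_0,\lambda(x_0))\in\Sigma$. Hence $\chi(x_0)=0$, and $\chi'(x_0)=S_x+SS_\gamma=m>0$.

This simple zero persists for nearby payoffs. Applying Step 2 to contracts whose payoffs tend to
$(J^0,J)$, we obtain simple contracts whose objectives tend to $g(p_i)>\lambda(p_i)=\cV^s(p)$. This
contradiction proves \eqref{claim}.

The function $\tilde\gamma(x)=\cV^s(p\wedge x)$ is Lipschitz, and $0\le\tilde\gamma\le\gamma_p$. Applying
\eqref{claim} at $p\wedge x$ to each $i$ with $p_i>x$ gives $\tilde\gamma'\ge n_pS(x,\tilde\gamma)$ for
a.e.\ $x<\bar p$. As $S_\gamma<0$, the nonnegative function $\gamma_p-\tilde\gamma$ is nonincreasing. It
tends to $0$ at $-\infty$, so it vanishes. This proves (i). In particular $G$ is convex, as a supremum of
affine functions.

\step{Step 4: characterisation of optimal contracts.}
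For an optimal contract, \eqref{loss} forces $\Delta=0$ a.e. By Proposition \ref{hjbsol}(ii) and the
uniqueness of $(w^*,y^*)$, the process $P$ of Step 1 then satisfies the conditions of (ii).

Conversely, suppose that these conditions hold. The occupation times formula for $P^i-P^j$, whose bracket
has density $\un_{I\in\{i,j\}}\xi(P)^2$, shows that
\begin{equation}\label{ties}
P_t\in\mathcal O_{I_t}\quad\text{a.e.}
\end{equation}
We have $0\le\partial_{ii}G\le M_i$, with equality on the right in $\mathcal O_i$. Dominated convergence
in the mollification thus gives $C=0$ in \eqref{ito}.

Stop $P$ on leaving a ball. Write \eqref{ito} for the shifted process $P+\varepsilon e_j$, where $e_j$ is
the $j$th basis vector, and subtract the identity for $P$. The process
\[
\frac{G(P_t+\varepsilon e_j)-G(P_t)}{\varepsilon}
-\frac12\int_0^t\xi(P_s)^2\,\frac{M_{I_s}(P_s+\varepsilon e_j)-M_{I_s}(P_s)}{\varepsilon}\,ds
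\]
is a supermartingale for $\varepsilon>0$ and a submartingale for $\varepsilon<0$. The function $M_i$ is
locally Lipschitz, and $C^1$ on $\mathcal O_i$. By \eqref{ties} and bounded convergence,
$\partial_jG(P)-\frac12\int\xi(P)^2\partial_jM_I(P)\,ds$ is a local martingale. Differentiating
$F(p_i,M_i)=\delta G$ on $\mathcal O_i$ gives
\[
\tfrac12\xi^2\,\partial_jM_i=\delta\,\partial_jG-\un_{i=j}\,\mathsf w .
\]
Since $\partial_jG$ is bounded, it follows that $\partial_jG(P)=V^j$.

From a rational time until $P$ leaves $\mathcal O_i$, the other weights are frozen. On this interval
$V^i=g'(P^i)$, for a characteristic $g$ known at its start. Hence $Y^i=g''(P^i)\xi(P)=\sigma\mathsf y(P)$
there. By \eqref{ties} and Proposition \ref{ic}, the contract is incentive compatible. Finally,
$\Delta=0$ and $C=0$ in \eqref{super}, and convexity gives $G(P)-P\cdot\nabla G(P)\le G(0)$. So
\eqref{super} is a bounded martingale, and $J^0+p\cdot J=G(p)$.

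\step{Step 5: existence.}
We first solve \eqref{ftl} with $\xi=1$. On each interval $[k/n,(k+1)/n)$, let a Brownian motion drive one
coordinate which is maximal at time $k/n$. Call $\Pi^n$ the resulting process, started at $p$, and
$T^{n,i}$ the time given to coordinate $i$. The laws of $(\Pi^n,T^n)$ are tight. In any limit $(\Pi,T)$,
the $\Pi^i$ are orthogonal continuous martingales with brackets $T^i$, and
\[
\sum_iT^i_s=s,\qquad\int(\max_j\Pi^j-\Pi^i)\,dT^i=0 .
\]
By the occupation times formula, $dT^i$ does not charge $\{\Pi^i=\Pi^j\}$ for $j\ne i$. So for a.e.\ $s$
there is a unique maximal coordinate $I_s$, and $d\Pi^i=\un_{I=i}\,d\beta$, where
$\beta=\sum_i(\Pi^i-p_i)$ is a Brownian motion.

Let $t(s)=\int_0^s\xi(\Pi_u)^{-2}du$. Some coordinate $\Pi^i$ has an infinite bracket, and $\xi(\Pi)$ is
bounded on $\{I=i,\ |\Pi^i|\le1\}$. The recurrence argument gives $t(\infty)=\infty$. Changing time in
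$\Pi$, $I$ and $\int\xi(\Pi)^{-1}d\beta$ by the inverse of $t(\cdot)$ yields a solution $(P,I,W)$ of
\eqref{ftl}. \pf

\begin{remark}\label{promise}
Suppose that the payoffs $J=x$ are prescribed, with $x_i>0$ and $\sum_ix_i<\bar v$. By \eqref{low},
$G(p)-p\cdot x$ tends to $+\infty$ with $|p|$, so it has a minimiser $p$, and $\nabla G(p)=x$. By Theorem
\ref{main}, the best payoff of the public is $v(x)=G(p)-p\cdot x$. The contracts attaining it are exactly
those which are optimal for the weights $p$.
\end{remark}

\subsection{Going back to contracts written on the social value}

\begin{theorem}\label{info}
Under Assumption \ref{hyp}, the following holds for every $p\in\R^N$.

(i) In every optimal contract, $\ff^X=\ff^W$. The rent and the effort are functionals of the past of $X$,
and these functionals are the same for all optimal contracts. In particular, for $N=1$ there is an
output-based optimal contract.

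(ii) Let $N\ge2$. In every optimal contract there is an a.s.\ finite $\ff^X$-stopping time $\tau$, equal to
$0$ if the weights are equal, such that for a.e.\ $t$ and all $i$,
\[
\pr\big(I_t=i\mid\mathcal F_\tau\vee\mathcal F^X_\infty\big)=\frac1N\qquad\text{on }\{\tau<t\}.
\]
Hence no optimal contract is output-based.

(iii) A Brownian optimal contract exists if and only if $N\le2$.
\end{theorem}

Since $\cV^s=\cV$, the problem restricted to output-based contracts has no solution for $N\ge2$, and the
problem restricted to Brownian contracts has none for $N\ge3$.

The proof uses two known results. A {\bf spider martingale} is a continuous adapted process $E$ in
$\R_+^N$, started at $0$, with at most one nonzero coordinate at each time, such that all $E^i-E^j$ are
local martingales.
\begin{itemize}
\item[(W)] \cite{BPY,BEKSY} A spider martingale with $\sum_i\langle E^i\rangle_s=s$ is a Walsh Brownian
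motion with equal weights, independent of the initial $\sigma$-field. That is, $|E|$ is a reflected
Brownian motion and, given $|E|$, the excursions choose their axes independently and uniformly.
\item[(T)] \cite{BEKSY} Let $\mathbb G$ be the usual filtration of a finite-dimensional Brownian motion, and
let $\rho$ be the end of an optional set. Let $\mathcal G_\rho$ and $\mathcal G_{\rho+}$ be generated by the
values at $\rho$ of the optional and of the progressive processes respectively. Then $\mathcal G_{\rho+}$
is generated by $\mathcal G_\rho$ and at most one event.
\end{itemize}

\proof For $N=1$, \eqref{ftl} is the equation of $Q$ in Step 2 above with $g=g_1$, which gives (i) and
(iii). Let $N\ge2$ and let $P$ solve \eqref{ftl}. Denote by $Q$ and $L$ its largest and second largest
coordinates, and put $B=\sum_iP^i$, so that $dB=\xi(P)dW$.

\step{Step 1: the weights form a spider.}
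By \eqref{ties}, the stochastic integrals in Tanaka's formula for $P^i\wedge P^j$ vanish. So each
$P^i\wedge P^j$ with $i\ne j$ is nonincreasing, and so is their maximum $L$. A coordinate is constant on any
interval where it is below $Q$. Hence $L$ is constant on the intervals where $Q>L$. Moreover $Q_s\ge L_t$
for $s\le t$, so $P^i$ is constant on $[0,t]$ if either $p_i<L_t$ or $P^i_t<L_t$. This shows that
\[
P^i\wedge L=p_i\wedge L,\qquad Q-L=B-\kappa(L),\qquad\text{where }\kappa(l):=\sum_ip_i\wedge l .
\]
Skorokhod's lemma now gives
\begin{equation}\label{sko}
\kappa(L_t)=\kappa(L_0)\wedge\min_{s\le t}B_s .
\end{equation}
We have $\langle B\rangle_\infty=\infty$: otherwise $P$ would converge, and $\xi(P)$ would have a positive
limit, which is contradictory. So the hitting time $\tau$ of $N\min_ip_i$ by $B$ is finite. The function
$\kappa$ has slope at least $2$ on $(-\infty,L_0)$, and \eqref{sko} shows that all the coordinates of
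$P_\tau$ equal $\min_ip_i$. Thus
\[
E^i_t:=(P^i_t-L_t)\,\un_{t\ge\tau}
\]
is a spider martingale.

\step{Step 2: proof of (i).}
By Step 1, the ordered coordinates of $P_t$ are a Lipschitz functional of $(B_s)_{s\le t}$ for the uniform
norm. By symmetry, $\xi(P_t)$ and $\varphi(a^*(P_t))$ are locally Lipschitz functionals $\Xi_t(B)$ and
$\Phi_t(B)$, and
\[
dB=\Xi(B)\,dW=\sigma^{-1}\Xi(B)\big(dX-\Phi(B)\,dt\big).
\]
Each of these equations has a unique solution, adapted to the filtration of its driving process
(\cite[Chapter V]{Pro}, with localisation). Conversely $W$ and $X$ are $\ff^B$-adapted, since $\Xi>0$. So
$\ff^X=\ff^B=\ff^W$, and (i) follows from the symmetry of $r^*$ and $a^*$.

\step{Step 3: proof of (ii).}
Let $\hat E$ be $E$ run from $\tau$ on the clock $\langle B\rangle-\langle B\rangle_\tau$. By (W), it is a
Walsh Brownian motion independent of $\mathcal F_\tau$. The martingale part of $|\hat E|$ is $B-B_\tau$ in
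the new clock. It determines the ordered weights, hence the clock, hence $B$ and $X$ after $\tau$. So
$\mathcal F^X_\infty$ and the clock are measurable for $\mathcal F_\tau\vee\sigma(|\hat E|)$. Given this
$\sigma$-field, the axis of each excursion is uniform. By \eqref{ties}, for a.e.\ $t>\tau$ the operator
$I_t$ is the axis of the current excursion. This proves (ii).

\step{Step 4: two consortia.}
Put $\Gamma=P^1-P^2$, $\beta=\int(\un_{I=1}-\un_{I=2})\,dW$ and $\theta(u,l)=1/\xi(l+|u|,l)$. Then $\beta$
is a Brownian motion and $d\Gamma=d\beta/\theta(\Gamma,L)$. Define
\[
Z=\Theta(\Gamma,L),\qquad\Theta(u,l)=\int_0^u\theta(u',l)\,du' .
\]
Replace $\theta$ by mollifications, which are locally uniformly Lipschitz, and apply It\^o's formula. The
term containing $\partial_l\Theta$ vanishes, because $dL$ is carried by $\{\Gamma=0\}$. The stochastic
integrals converge to $\beta$, and the second order terms are locally uniformly Lipschitz in time. Hence
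$Z=Z_0+\beta+\int b\,dt$, where $b$ has locally bounded paths.

The same argument applies to $|Z|=\Theta(|\Gamma|,L)$, with $|\Gamma|=B-2L$. It gives
$d|Z|=dW-2\theta(0,L)\,dL+\tilde b\,dt$, where $\tilde b$ has locally bounded paths. The set $\{Z=0\}$ is
Lebesgue null and carries $dL$, so
\[
\int_0^t\un_{Z_s=0}\,d|Z|_s=2\int_{L_t}^{L_0}\theta(0,l)\,dl .
\]
The left-hand side is $\ff^Z$-adapted and determines $L_t$. Since $\Theta(\cdot,l)$ is strictly increasing,
$\Gamma$ and $P$ are $\ff^Z$-adapted too, and so are $W$ and $\beta$. Take $I=1$ when $\Gamma\ge0$ and $I=2$
otherwise. Then \eqref{ftl} holds in $\ff^Z$, and Theorem \ref{main} gives a Brownian optimal contract.

\step{Step 5: three or more consortia.}
Suppose that an optimal contract has $\ff=\ff^Z$ with $Z=Z_0+\beta+\int b\,dt$. Let
\[
T=\inf\Big\{t:\ t+|P_t|+\int_0^t|b_s|^2ds\ge n\Big\},
\]
with $n>|p|$ so large that $\pr(\tau<T)>0$. By Girsanov's theorem,
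$Z'=Z_0+\beta+\int_0^{\cdot\wedge T}b\,ds$ is a Brownian motion under a probability equivalent to $\pr$. So
(T) holds for $\mathbb G=\ff^{Z'}\subset\ff$, and $\mathbb G$-optional processes are predictable. The
processes $Z$ and $Z'$ agree on $[0,T]$, and $T$ is announced by strictly smaller $\ff^Z$-stopping times. By
Galmarino's test, continuous $\ff$-adapted processes stopped at $T$ are $\mathbb G$-adapted. From now on $E$
is stopped at $T$.

Let $\rho=\sup\{t\le n:E_t=0\}$. The events $H_i=\{E^i_n>0\}$ are disjoint. They belong to
$\mathcal G_{\rho+}$, because $\un_{H_i}$ is the value at $\rho$ of the progressive process
$\limsup_k\un\{E^i_{t+1/k}>0\}$. On $[\tau,T]$ we have $dE^i=\un_{I=i}\,\xi(P)\,dW-dL$, and $dL$ is carried
by $\{E=0\}$. For every bounded $\mathbb G$-predictable $K$, the balayage formula \cite[Section VI.4]{RY}
gives, under $\pr$,
\[
\E\big[K_\rho E^i_n\big]=-\E\int_{\tau\wedge T}^TK_s\,dL_s .
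\]
Thus $\zeta=\E[E^i_n\mid\mathcal G_\rho]$ does not depend on $i$. It is not a.s.\ zero, since $|E|$ is a
bounded nonnegative submartingale which does not vanish identically. On $\{\zeta>0\}$, all the $H_i$ have a
positive conditional probability given $\mathcal G_\rho$.

On the other hand, (T) provides an event $H$ such that $H_i=(C_i\cap H)\cup(C_i'\cap H^c)$ a.s., with
$C_i,C'_i\in\mathcal G_\rho$. Put $\alpha=\pr(H\mid\mathcal G_\rho)$. The $C_i$ are a.s.\ disjoint on
$\{\alpha>0\}$, the $C_i'$ are a.s.\ disjoint on $\{\alpha<1\}$, and
\[
\pr(H_i\mid\mathcal G_\rho)=\alpha\un_{C_i}+(1-\alpha)\un_{C_i'} .
\]
At most two of these conditional probabilities are positive. This is a contradiction when $N\ge3$. \pf

\section{Sensitivity to the number of consortia}\label{sec4}

Take $p=0$. By Theorem \ref{main}, the value of the public is $v_N=g_N(0)$, where $g_N$ corresponds to the
constant function $n=N$. The total surplus of the consortia is $\sum_iJ^i=NS(0,v_N)$. If effort were
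observable, the public would obtain $\bar g(0)$ and leave them no surplus.

\begin{proposition}\label{comp}
Under Assumption \ref{hyp}, $v_N$ strictly increases to the unique zero $v_\infty$ of $S(0,\cdot)$, and
$v_\infty<\bar g(0)$. With $m$ and $S_\gamma$ evaluated at $(0,v_\infty)$,
\[
\lim_{N\to\infty}N(v_\infty-v_N)=\frac{m}{S_\gamma^2},\qquad
\lim_{N\to\infty}\sum_{i=1}^NJ^i=\frac{m}{|S_\gamma|}>0 .
\]
\end{proposition}

\proof We have $g_{N+1}\ge g_N$. At a contact point their derivatives would agree, which is impossible as
$S>0$. Put $s_N(x)=g_N'(x)=NS(x,g_N(x))$. This is the total payoff of the consortia for the weights
$(x,\dots,x)$, so $0<s_N\le\bar v$. With Lemma \ref{slope}(ii), it follows that $g_N$ increases locally
uniformly to a function $g_\infty$ with graph in $\Sigma$, and that $S(x,g_\infty(x))=0$.

By \eqref{dS}, $s_N'=Nm+(N-1)S_\gamma s_N$. Hence, with coefficients evaluated along $g_N$,
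\[
s_N(0)=s_N(-1)\,e^{(N-1)\int_{-1}^0S_\gamma}+\int_{-1}^0N\,m\,e^{(N-1)\int_x^0S_\gamma}\,dx .
\]
The coefficients converge uniformly on $[-1,0]$, and $S_\gamma$ stays below a negative constant. So
$s_N(0)\to m/|S_\gamma|$. The first limit follows from $S(0,v_N)\sim|S_\gamma|(v_\infty-v_N)$. \pf

\subsection*{Conclusion}

For identical consortia under Assumption \ref{hyp}, the optimal contract has a simple description. The
operator keeps the concession while its performance holds its weight above those of its rivals. When it falls
back to their level, the concession is drawn again among the consortia that are tied. These draws accumulate
in time. With two consortia they cannot be read from the social value, and with three they cannot be read from
any finite family of Brownian signals. Contracts with a bounded number of changes of operator come arbitrarily
close to the optimum. Heterogeneous consortia, costly changes of operator and a positive marginal cost at zero
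effort are not covered by these results.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{ham}:}
(i) The function $f$ is strictly concave in $(w,y)$. Its maximiser is therefore unique and continuous in
$(x,\mu)$, and the envelope theorem gives the derivatives of $F$.

We have $\hat h(y)\le y\hat\varphi(y)$, because $h'=\vartheta\varphi'$, and $\hat\varphi(y)\ge cy$ near $0$,
by concavity. If $w>0$, replacing $(w,0)$ by $(w-\hat h(y),y)$ raises $f$ by
$\hat\varphi(y)-O(\hat h(y)+y^2)$, which is positive for small $y$. The same estimate holds when $(0,0)$ is
replaced by $(0,y)$, since $U^{-1}$ is convex and vanishes at $0$. Thus $y^*>0$.

Let $z=(w,y)$ and $z'=(w',y')$ be the maximisers at $(x,\mu)$ and $(x',\mu')$, two points of a compact set. The
numbers $u=w+\hat h(y)$ and $u'=w'+\hat h(y')$ stay in a compact subinterval of $(0,U(\bar r)]$, on which
$U^{-1}$ is strongly convex. Comparing $z$ with the midpoint of $z$ and $z'$ gives
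\[
f(z;x,\mu)-f(z';x,\mu)\ge c\,(|u-u'|^2+|y-y'|^2)\ge c'|z-z'|^2 ,
\]
as $\hat h$ is Lipschitz on bounded sets. Adding the symmetric inequality bounds $|z-z'|$ by a multiple of
$|x-x'|+|\mu-\mu'|$.

Since $y^2/\mu$ is jointly convex, $f$ is jointly concave in $(w,y,\mu)$, so $F$ is concave in $\mu$. Its limits
at $0$ and $\infty$ are $\delta\ug$ and $\delta\bar g$, by compactness of $\mathcal K$.

(ii) The properties in $\gamma$, and the regularity on $\Sigma$, follow from (i) by inversion. From
$0\le F_x\le\delta\bar v$ we get
\[
m(x,\gamma-\bar v\varepsilon)\le m(x+\varepsilon,\gamma)\le m(x,\gamma)\qquad(\varepsilon>0).
\]
With convexity in $\gamma$, this gives the local Lipschitz property. Finally, $y^*$ is nondecreasing in $\mu$, as
one sees by adding two optimality inequalities. With $\mu=\max(m(x,\gamma),1)$, we therefore have
\[
\delta\gamma\le F(x,\mu)\le\delta\bar g(x)-\frac{\sigma^2y^*(x,1)^2}{2\mu},
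\]
which yields \eqref{blow}. \pf

\noindent{\bf Proof of Lemma \ref{slope}:}
We use the following maximum principle. If $d\in C^2[x_0,\infty)$ is bounded above, $d(x_0)\le0$, and $d''\ge0$
wherever $d>0$, then $d\le0$. Indeed, otherwise $d>0$ and $d'>0$ at some point, and from there on $d$ is convex
and unbounded. As $\bar g-\ug$ is bounded and $m$ increases in $\gamma$, at most one characteristic starts from
each point.

\step{Step 1: existence and continuity.}
Solve $g''=m(x,g)$ in $\{g<\bar g\}$, with $g(x_0)=\gamma$ and $g'(x_0)=s$. Let $\mathcal S_+$ be the set of $s$
for which $g'>\bar v$ somewhere, and $\mathcal S_-$ the set of $s$ for which $g<\ug$ somewhere. Both are open.
The first contains $(\bar v,\infty)$. The second contains all very negative $s$, since $g''\le m(x_0,\gamma)$ as
long as $g$ decreases.

These sets are disjoint. If $s\in\mathcal S_-$, there is a point where $g<\ug$ and $g'<\ug'\le\bar v$. From this
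point on $g$ is affine, and $g'$ is nondecreasing before it.

Take $s$ in neither set, so that $g\ge\ug$ and $s\le g'\le\bar v$. If $g$ reached $\bar g$ at a finite point,
then $\bar g-g$ would be Lipschitz up to that point. By \eqref{blow} we would have $\int g''=\infty$, which is
impossible. If $g$ touched $\ug$, it would coincide with a tangent line of $\ug$, contradicting
$\gamma>\ug(x_0)$. So $g$ is a characteristic, and $S\le\bar v$.

By uniqueness, $\mathcal S_+=(S,\infty)$ and $\mathcal S_-=(-\infty,S)$. The conditions defining these sets are
open in $(x_0,\gamma,s)$, so $S$ is continuous.

\step{Step 2: differentiability and concavity.}
Let $g_\varepsilon$ be the characteristic from $(x_0,\gamma+\varepsilon)$. The quotient
$d_\varepsilon=(g_\varepsilon-g)/\varepsilon$ solves $d''=c_\varepsilon d$ with $d(x_0)=1$, where
$c_\varepsilon>0$ tends to $m_\gamma(x,g)$ locally uniformly. The maximum principle gives
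$0\le d_\varepsilon\le1$. Hence $d_\varepsilon$ converges in $C^1_{\rm loc}$ to the unique bounded solution $d$ of
\[
d''=m_\gamma(x,g)\,d,\qquad d(x_0)=1 .
\]
This solution is convex and bounded, with $d''(x_0)>0$, so $S_\gamma=d'(x_0)<0$. The same compactness argument
shows that $S_\gamma$ is continuous. The identity $S(x,g(x))=g'(x)$ then shows that $S_x$ exists and equals
$m-SS_\gamma$.

By convexity of $m$, the average $\tilde g$ of two characteristics on $[x_0,\infty)$ satisfies
$\tilde g''\ge m(x,\tilde g)$. By the maximum principle, it lies below the characteristic with the same initial
value. Comparing initial slopes shows that $S$ is concave in $\gamma$.

\step{Step 3: proof of (ii).}
If $S(x,\gamma)\ge0$, the characteristic is nondecreasing and $\int g''\le\bar v$. By \eqref{blow},
\[
1+\bar v\ge\int_0^1\frac{c\,dt}{\bar g(x)-\gamma+\bar v t},
\]
which bounds $\bar g(x)-\gamma$ from below. If also $x<0$, integrating $g''$ over $[x,0]$ gives
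$|x|\,m(0,\gamma)\le\bar v$. Since $\ug(0)=0$, this forces $\gamma\to0$ as $x\to-\infty$.

Finally, the function $0$ solves $g''=m(x,g)$ and is eventually below $\ug$. So for $x<0$ and small $\gamma>0$,
the slope $0$ belongs to $\mathcal S_-$, that is, $S(x,\gamma)>0$. \pf

\end{document}
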